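# Robust Instability Radius of Cyclic Networks: Large-Network Limit and Exact Values beyond the Small Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a negative feedback ring of $n\ge3$ nominally identical agents under independent stable multiplicative perturbations. The agents are strictly proper and rational up to a time delay. The robust instability radius (RIR) is the infimal $H_\infty$ norm of a perturbation that stabilizes the ring. We first derive a lower bound that uses all network modes at once, and determine the limit of the RIR as $n\to\infty$ for every such agent. For a stable agent whose peak gain $M$, coupling included, exceeds one, the RIR is $1-1/M-O(n^{-2})$, and the exponent is optimal. The limit is $1$ if the agent has poles on the imaginary axis but none to its right, and is infinite if it has a pole to its right. We then compute the RIR exactly, for every $n$, for two classes of stable agents. The first consists of low-pass agents that satisfy a gain roll-off condition and have no nonreal right half plane zeros. It contains time-lag systems of any order with delay, for which the RIR can exceed the known small gain bound by an arbitrarily large factor. The second consists of agents with a unique nondegenerate gain peak, when $M$ is sufficiently close to one.

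## 1. Introduction

Rings of mutually repressing elements, such as the Repressilator [6], are a basic mechanism of biological oscillation. The oscillation typically appears when an equilibrium is unstable. Since the available models are approximate, one wants to know how much unmodeled dynamics the instability can survive. The robust instability radius (RIR) measures this amount [4, 5]. Computing it is a minimum norm version of strong stabilization [7], and for a network the perturbation must stabilize many modes simultaneously.

Hara, Iwasaki and Hori [1] posed the problem for cyclic networks. They stated a small gain lower bound $\varrho_+$, obtained from one mode at a time, and its exactness for first order time-lag agents. With Kao and Khong, they later proved that homogeneous perturbations suffice for stable agents, and gave sufficient conditions for the RIR to equal $\varrho_+$ [2]. Those conditions rest on monotonicity and convexity of the inverse Nyquist plot. They hold for a class of agents whose inverse is a Hurwitz polynomial with restricted roots. Bounds for general network structures are given in [3].

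These works leave the following question: *What is the RIR of a ring when the small gain bound is not known to be tight, or is not tight at all?* We give three answers.

- For every strictly proper agent, rational up to a delay, we determine the limit of the RIR as the ring grows (Theorem 2). No assumption is made on the gain, phase, poles or zeros.
- For stable low-pass agents with a roll-off condition and no nonreal right half plane zeros, we give the exact RIR for every ring size and coupling strength (Theorem 3). Its ratio to $\varrho_+$ is unbounded over this class, so these values cannot come from any criterion for equality with $\varrho_+$.
- For stable agents with a unique nondegenerate gain peak, resonant ones included, we give the exact RIR for coupling strengths near the onset of instability (Theorem 4). The range of coupling strengths does not depend on the ring size.

The first key is that a stabilized agent omits $n$ equally spaced values in the right half plane. The link between simultaneous stabilization and omitted values is known [8], and lifting to a universal covering is the classical device behind the Picard and Schottky theorems. We use it to show that the perturbed gain can exceed one only on short frequency intervals (Theorem 1). The second key is to work with the unwrapped phase. As in [1, 2, 4, 5], our stabilizing perturbations for the exact results are all-pass. We choose them by prescribing the gain crossover frequencies, which avoids the step of marginal stabilization.

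Section 2 formulates the problem. Section 3 presents the lower bound and the limit theorem. Section 4 contains the exact results and examples, and Section 5 concludes.

We write $\mathbb C_+$ for the open right half plane and $\mathbb D$ for the open unit disc. The set of proper stable real rational functions is $\mathbf{RH}_\infty$, with norm $\|\cdot\|_\infty$. Standard facts on harmonic functions can be found in [10].

## 2. Robust Instability for Cyclic Networks

### 2.1 Problem formulation

Let $h(s)=e^{-Ts}h_o(s)$, where $T\ge0$ and $h_o\neq0$ is real rational and strictly proper. We call $h$ stable if it has no pole in $\overline{\mathbb C}_+$. Connect $n\ge3$ agents $(1+\delta_i)h$, $\delta_i\in\mathbf{RH}_\infty$, in a ring with link gains $-\mu$, where $\mu>0$. For odd $n$ and $T=0$ this is the system of [1]. For even $n$ we reverse the sign of one link, so that the feedback remains negative.

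Put
$$f:=\mu h,\qquad \phi:=1/f,\qquad M:=\sup_{\omega\in\mathbb R}|f(j\omega)|,\qquad \theta_k:=\frac{(2k-1)\pi}{n}\quad(k\in\mathbb Z).$$
The characteristic equation is
$$\phi(s)^n+\prod_{i=1}^n(1+\delta_i(s))=0. \tag{1}$$
The perturbation $\Delta=(\delta_1,\dots,\delta_n)$ is *stabilizing* if (1) has no root in $\overline{\mathbb C}_+$. The RIR is
$$\rho_*:=\inf\{\|\Delta\|:\ \Delta\text{ is stabilizing}\},\qquad \|\Delta\|:=\max_i\|\delta_i\|_\infty .$$
Restricting to $\delta_1=\dots=\delta_n$ defines $\rho_h\ge\rho_*$. The small gain bound of [1, 2] is
$$\varrho_+:=\max_{k\in\mathbb U}\ \inf_{\omega\in\mathbb R}|\phi(j\omega)-e^{j\theta_k}|,$$
where $\mathbb U$ is the set of $k$ for which $\phi(s)=e^{j\theta_k}$ has a root in $\overline{\mathbb C}_+$.

We write $a(\omega):=|\phi(j\omega)|$. On an interval free of poles and zeros, $\psi(\omega)$ denotes a continuous argument of $\phi(j\omega)$. Thus $\psi$ is the unwrapped phase lag of the agent.

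### 2.2 Preliminary analysis

For $0<r<1$, let $\Theta_r:=\{\log(1+z):|z|\le r\}$, with the principal logarithm. By the law of cosines, $\log x+jv\in\Theta_r$ if and only if $|x-1|\le r$ and $|v|\le V_r(x)$, where
$$V_r(x):=\arccos\frac{1+x^2-r^2}{2x}\in[0,\pi/2).$$
This function is strictly increasing in $r$. For $x>0$ and $|v|\le\pi$,
$$|xe^{jv}-1|<r\iff |x-1|<r\ \text{ and }\ |v|<V_r(x). \tag{2}$$

The following averaging argument is from [1, Lemmas 1 and 2] and [2, Proposition 3].

**Lemma 1.** *Suppose $\Delta$ is stabilizing and $\|\Delta\|\le r<1$. Then there is a function $\delta$, analytic on $\overline{\mathbb C}_+$ and real on the real axis, such that $|\delta|\le r$ and $F:=f(1+\delta)$ takes none of the values $e^{j\theta_k}$ on $\overline{\mathbb C}_+$.*

*Proof.* The univalent function $g(z)=\log(1+z)$ satisfies $\Re(1+zg''/g')=\Re\frac1{1+z}>0$ on $\mathbb D$. Hence $\Theta_r$ is convex. Define $\delta$ by $\log(1+\delta)=\frac1n\sum_i\log(1+\delta_i)$. Then $|\delta|\le r$, and (1) is equivalent to $F^n=-1$. ∎

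## 3. Cyclic Networks with Many Agents

### 3.1 Lower bound on the RIR

The agent need not be stable in this section.

**Theorem 1.** *Let $s_0\in\mathbb C_+$ satisfy $q:=2|f(s_0)|<1$. Let $I$ be a compact interval such that the segment $jI$ subtends at $s_0$ an angle*
$$\gamma\ \ge\ \frac{2\pi}{n}\cdot\frac{1+q}{1-q}.$$
*Then*
$$\rho_*\ \ge\ 1-\max_{\omega\in I}a(\omega).$$

*Proof.* Suppose that some stabilizing perturbation has norm at most $r<1-\max_I a$. The function $F$ of Lemma 1 satisfies $|F(s_0)|\le q$, and $|F|>1$ on $jI$.

Let $P\subset\mathbb D$ be the regular polygon with vertices $e^{j\theta_k}$ whose sides are circular arcs orthogonal to the unit circle. Let $\Pi$ map $P$ conformally onto $\mathbb D$, with $\Pi(0)=0$ and $\Pi'(0)>0$. By symmetry, $\Pi$ fixes the vertices. We use the classical fact that repeated Schwarz reflection extends $\Pi$ to a holomorphic covering map from $\mathbb D$ onto the Riemann sphere minus the $n$ points $e^{j\theta_k}$ [9, Chapter I].

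Since $\overline{\mathbb C}_+$ is simply connected, we can write $F=\Pi\circ w$, where $w:\overline{\mathbb C}_+\to\mathbb D$ is continuous and is analytic in $\mathbb C_+$. Since $F(s_0)\in\mathbb D$, we can choose the lift with $w(s_0)\in P$. The Schwarz lemma, applied to $(\Pi|_P)^{-1}$, gives $|w(s_0)|\le q$.

We have $|\Pi|\le1$ on $\overline P\cap\mathbb D$. Hence the connected set $w(jI)$ lies in one of the $n$ components of $\mathbb D\setminus\overline P$. That component is bounded by a side of $P$ and an arc of the unit circle of length $2\pi/n$. Let $v$ be the harmonic measure of this arc in $\mathbb D$. Then $v(0)=1/n$. The side of $P$ is the level curve $v=1/2$, so $v>1/2$ on the component.

The function $v\circ w$ is bounded, positive and harmonic in $\mathbb C_+$. The harmonic measure of $jI$ at $s_0$ is $\gamma/\pi$. The Poisson formula and Harnack's inequality therefore give
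$$\frac{\gamma}{2\pi}<v(w(s_0))\le\frac1n\cdot\frac{1+q}{1-q},$$
which contradicts the assumption on $\gamma$. ∎

### 3.2 Limit of the RIR

If $h$ is stable and $M\le1$, any small gain reduction is stabilizing, so $\rho_*=0$. The next theorem covers all other agents.

**Theorem 2.** *Fix $h$ and $\mu$. Below, $C$ is a constant independent of $n$.*

*(a) If $h$ is stable and $M>1$, then*
$$1-\frac1M-\frac{C}{n^2}\ \le\ \rho_*\ \le\ \rho_h\ \le\ 1-\frac1M .$$

*(b) If $h$ has a pole on the imaginary axis and none in $\mathbb C_+$, then $1-C/n\le\rho_*\le1$.*

*(c) If $h$ has a pole in $\mathbb C_+$, then $\rho_*\to\infty$ as $n\to\infty$.*

*Proof. Lower bounds in (a) and (b).* Let $\omega_0$ be a peak frequency of $|h|$ in case (a), and the frequency of a pole in case (b). Choose $\sigma>0$ with $|f(\sigma+j\omega_0)|\le1/6$. For $n\ge5$, apply Theorem 1 with $s_0=\sigma+j\omega_0$, $q\le1/3$ and $\gamma=4\pi/n$. This gives
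$$\rho_*\ \ge\ 1-\max\{a(\omega):\ |\omega-\omega_0|\le\sigma\tan(2\pi/n)\}. \tag{3}$$
In case (a), $a$ is smooth near its minimum point $\omega_0$, so $a(\omega)=1/M+O(|\omega-\omega_0|^2)$. In case (b), $a(\omega)=O(|\omega-\omega_0|)$. This proves both bounds for large $n$, and enlarging $C$ covers the remaining $n$.

*Upper bound in (a).* Take $\delta_i\equiv-r$ with $1-1/M<r<1$. Then $|f(1-r)|<1$ on $\overline{\mathbb C}_+$, so this perturbation is stabilizing.

*Upper bound in (b).* We use a low gain construction. Fix $n$, and let $j\omega_l$ be the imaginary axis poles of $h$. Near $j\omega_l$, write
$$\phi(s)^n=p_l(s-j\omega_l)^{m_l}(1+o(1)),\qquad p_l\ne0,$$
and put $N:=\max_l m_l$.

A strictly proper plant without zeros in $\overline{\mathbb C}_+$ can be stabilized by a stable controller [7]. Applying this to $z^{-m}$ gives $c_m\in\mathbf{RH}_\infty$ and $b_m>0$ such that
$$|z^m+c_m(z)|\ge b_m(1+|z|^m)\qquad(z\in\overline{\mathbb C}_+). \tag{4}$$
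Multiplying $c_m$ by $(1+\eta z)^{-N}$ changes it by at most $N\eta|z|\,\|c_m\|_\infty$. For small $\eta>0$ this preserves (4) with a smaller $b_m$. We may thus assume $c_m(z)=O(|z|^{-N})$ at infinity. Define
$$K_\varepsilon(s):=\sum_l p_l\,\varepsilon^{m_l}\,c_{m_l}\!\left(\frac{s-j\omega_l}{\varepsilon}\right).$$
The nonreal terms occur in conjugate pairs, so $K_\varepsilon\in\mathbf{RH}_\infty$. Also $\|K_\varepsilon\|_\infty=O(\varepsilon)$.

Suppose $\phi^n+K_\varepsilon$ has a zero $s_\varepsilon\in\overline{\mathbb C}_+$ along a sequence $\varepsilon\to0$. Then $\phi(s_\varepsilon)\to0$, so a subsequence tends to some $j\omega_l$. The terms of $K_\varepsilon(s_\varepsilon)$ with other indices are $O(\varepsilon^{N+1})$. Putting $z=(s_\varepsilon-j\omega_l)/\varepsilon$ and dividing by $p_l\varepsilon^{m_l}$, we get
$$z^{m_l}(1+o(1))+c_{m_l}(z)+o(1)=0,$$
contrary to (4). Hence $\phi^n+K_\varepsilon$ has no zero in $\overline{\mathbb C}_+$ for small $\varepsilon$.

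Put $t:=\|K_\varepsilon\|_\infty^{1/n}>0$. Take $1+\delta_1=t^{1-n}K_\varepsilon$, and $1+\delta_i=t$ for $i\ge2$. This perturbation is stabilizing and has norm at most $1+t$, which tends to $1$ as $\varepsilon\to0$.

*Proof of (c).* Suppose that, for infinitely many $n$, there are stabilizing perturbations of norm at most $R$. Let $d$ be the denominator of $h_o$ in lowest terms. The function
$$U_n:=d^n+(df)^n\prod_i(1+\delta_i)$$
is analytic and has no zero in $\mathbb C_+$. Hence $u_n:=\frac1n\log|U_n|$ is harmonic, and $u_n\le\log(|d|+(1+R)|df|)$.

Choose an open disc $D$ with closure in $\mathbb C_+$ that contains both a zero of $d$ and a smaller disc $D'$ on which $(1+R)|f|<1/2$. The $u_n$ are uniformly bounded above on $D$, and $u_n\to\log|d|$ on $D'$. By Harnack's theorem, a subsequence converges to a harmonic function $u$ on $D$. By the identity theorem, $u=\log|d|$ on $D$ minus the zeros of $d$. This is impossible, because $u$ is bounded near those zeros. ∎

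Part (a) shows that, for any stable agent, dynamic and heterogeneous perturbations gain only $O(n^{-2})$ over a uniform static gain reduction. Formula (9) below shows that the exponent $2$ cannot be improved.

## 4. Exact RIR Analysis

Throughout this section $h$ is stable.

### 4.1 Conditions for instability and stability

The first lemma traps a root in the right half plane.

**Lemma 2.** *Let $0<r<1$ and $k\in\mathbb Z$. Let $G\subset\mathbb C_+$ be a bounded Jordan domain whose closure contains no zero of $h$, and let $\Phi$ be a continuous logarithm of $\phi$ on $\overline G$. Assume the following.*

*(i) At each $s\in\partial G$, either $\Phi(s)-j\theta_k\notin\Theta_r$, or $s$ is real and $\Im\Phi(s)\ne\theta_k$.*

*(ii) The boundary contains a segment $j[\omega_1,\omega_2]$ on which $\Re\Phi\le0$, with $\Im\Phi(j\omega_1)<\theta_k<\Im\Phi(j\omega_2)$. On the rest of $\partial G$, the function $\Phi-j\theta_k$ takes no negative real value.*

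*Then $\rho_*\ge r$.*

*Proof.* By (i), $\Phi-j\theta_k$ does not vanish on $\partial G$. Along the segment it stays in the closed left half plane and passes from below the real axis to above it. Elsewhere on $\partial G$ its principal argument is continuous. Its winding number about $0$ is therefore $\pm1$.

Suppose a perturbation of norm at most $r$ is stabilizing, and take $\delta$ from Lemma 1. By (i), the function $\Phi-j\theta_k-\log(1+t\delta)$ has no zero on $\partial G$ for $0\le t\le1$. Its winding number is thus nonzero at $t=1$, so it then has a zero in $G$. At that point $F^n=-1$, a contradiction. ∎

The second lemma is a form of the Nyquist criterion. For $y\notin\{\theta_k\}$, let $\nu(y)$ be the integer nearest to $ny/2\pi$. The function $\nu$ is odd and nondecreasing, and it jumps exactly at the $\theta_k$.

**Lemma 3.** *Let $\delta\in\mathbf{RH}_\infty$ and $F=f(1+\delta)$. Suppose that $\{\omega\in\mathbb R:|F(j\omega)|\ge1\}$ consists of finitely many disjoint intervals $[\alpha,\beta]$, with $|F|>1$ in their interiors. On each interval let $\tilde\psi$ be a continuous argument of $1/F(j\omega)$, and suppose that*
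$$\tilde\psi(\alpha),\ \tilde\psi(\beta)\notin\{\theta_k\},\qquad \nu(\tilde\psi(\beta))\le\nu(\tilde\psi(\alpha)).$$
*Then $(\delta,\dots,\delta)$ is stabilizing.*

*Proof.* The function $1+F^n$ has no zero on the imaginary axis and tends to $1$ at infinity in $\overline{\mathbb C}_+$. Outside the intervals, its principal argument $\operatorname{Arg}(1+F^n)$ is continuous. On an interval, a continuous argument is $-n\tilde\psi+\operatorname{Arg}(1+F^{-n})$. At the endpoints, where $|F|=1$, this equals $\operatorname{Arg}(1+F^n)-2\pi\nu(\tilde\psi)$.

By the argument principle, the number of zeros in $\mathbb C_+$ is
$$\sum_{[\alpha,\beta]}\big(\nu(\tilde\psi(\beta))-\nu(\tilde\psi(\alpha))\big)\le0 .$$
Hence there are none. ∎

We apply Lemma 3 to the stable all-pass functions
$$\delta(s)=r\,\frac{\tau s^2-s+\kappa}{\tau s^2+s+\kappa},\qquad 0<r<1,\quad\tau>0,\quad\kappa\ge0, \tag{5}$$
with the factor $s$ cancelled when $\kappa=0$. With $X(\omega):=\tau\omega-\kappa/\omega$, we have
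$$\delta(j\omega)=-r\,\frac{1-jX}{1+jX},\qquad |1+\delta(j\omega)|^2=(1-r)^2+\frac{4rX^2}{1+X^2}. \tag{6}$$
For $|x-1|<r$, let $X_r(x)$ be the unique $X>0$ for which $|1+\delta|=x$. The imaginary part of $1+\delta$ has the sign of $X$, so
$$X(\omega)=\pm X_r(x)\quad\Longrightarrow\quad 1+\delta(j\omega)=xe^{\pm jV_r(x)}. \tag{7}$$

### 4.2 Low-pass agents

We make two assumptions.

**(A1)** $h(0)>0$, and every zero of $h$ in $\overline{\mathbb C}_+$ is real.

**(A2)** The function $\big(|h(j\omega)|^{-2}-h(0)^{-2}\big)/\omega^2$ is positive and nondecreasing for $\omega>0$.

Assumption (A2) holds whenever $|h(j\omega)|^{-2}$ is a polynomial in $\omega^2$ with nonnegative coefficients. This covers any product of first order lags and of second order lags with damping ratio at least $1/\sqrt2$. Both assumptions survive multiplication by a delay and by factors $(z-s)/(z+s)$ with $z>0$. The phase need not be monotone or bounded.

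Under (A2), $a$ increases strictly from $a(0)=1/M$ to infinity on $\omega\ge0$. If $M>1$, there is a unique $\omega_c>0$ with $a(\omega_c)=1$. We normalize $\psi(0)=0$.

**Theorem 3.** *Let $h$ be stable and satisfy (A1) and (A2), and let $M>1$ and $n\ge3$. If $\psi(\omega_c)\le\pi/n$, then $\rho_*=0$. Otherwise*
$$\rho_*=\rho_h=\min\Big\{|\phi(j\omega)-e^{j\pi/n}|:\ \omega\ge0,\ \ \big|\psi(\omega)-\tfrac\pi n\big|\le\tfrac\pi2\Big\}. \tag{8}$$
*The value is approached by homogeneous first order all-pass perturbations.*

*Proof.* First assume $\psi(\omega_c)>\pi/n$. Let $\varrho$ be the minimum in (8), attained at $\omega_p$. Since $\psi=\pi/n$ somewhere in $(0,\omega_c)$, we have $\varrho<1-a(0)$.

*Lower bound.* Let $0<r<\varrho$. Take a large quarter disc in the first quadrant, centered at $0$, and remove small half discs around the positive real zeros of $h$. Call the resulting domain $G$, and choose the radii so that $|\phi|>2$ on all its circular boundary arcs. By (A1), $h$ has no zero in $\overline G$. Choose $\Phi$ with $\Phi(0)$ real, and take $\theta_k=\pi/n$.

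We check condition (i) of Lemma 2.

- On the real boundary segments, $\Im\Phi\in\pi\mathbb Z$, so $\Im\Phi\ne\pi/n$.
- On the circular arcs, $\Re\Phi>\log2$, so $\Phi-j\pi/n\notin\Theta_r$.
- On the imaginary axis, $\Phi(j\omega)-j\pi/n\in\Theta_r$ would give $|\psi(\omega)-\pi/n|<\pi/2$ and $|\phi(j\omega)-e^{j\pi/n}|\le r$. This contradicts $r<\varrho$.

Condition (ii) holds with the segment $j[0,\omega_c]$, because $a>1$ beyond $\omega_c$. Hence $\rho_*\ge r$, and so $\rho_*\ge\varrho$.

*Upper bound.* Let $\varrho<r<1-a(0)$. By (2), $|a(\omega_p)-1|<r$, so $\omega_p>0$, and
$$Y:=\psi(\omega_p)-V_r(a(\omega_p))<\pi/n .$$
Since $Y$ is bounded and strictly decreasing in $r$, we may discard finitely many $r$ and assume $Y\notin\{\theta_k\}$.

Take (5) with $\kappa=0$ and $\tau=X_r(a(\omega_p))/\omega_p$. By (6),
$$\frac{a(\omega)^2-|1+\delta(j\omega)|^2}{\omega^2}
=\frac{a(\omega)^2-a(0)^2}{\omega^2}-\frac{(1-r)^2-a(0)^2}{\omega^2}-\frac{4r\tau^2}{1+\tau^2\omega^2}.$$
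By (A2) and $1-r>a(0)$, the right side is strictly increasing for $\omega>0$. It vanishes at $\omega_p$. Hence $|F(j\omega)|>1$ for $|\omega|<\omega_p$, and $|F(j\omega)|<1$ for $|\omega|>\omega_p$.

By (7), the phase lag $\tilde\psi=\psi-\operatorname{Arg}(1+\delta)$ equals $\pm Y$ at $\pm\omega_p$. Since $Y<\pi/n$, we have $\nu(Y)\le0\le\nu(-Y)$. Lemma 3 shows that $\delta$ is stabilizing. Letting $r\downarrow\varrho$ gives $\rho_h\le\varrho$.

If $\psi(\omega_c)\le\pi/n$, the same construction works with $\omega_p=\omega_c$ and arbitrarily small $r>0$. Hence $\rho_*=0$. ∎

For $h=K/(\tau s+1)$ and $\mu K\cos(\pi/n)>1$, the plot of $\phi$ is a vertical line, and (8) gives
$$\rho_*=\cos\frac\pi n-\frac1{\mu K}. \tag{9}$$
This is the identity $\rho_*=\varrho_+$ of [1, Proposition 2]; the closed form printed there for $\varrho_+$ should read as in (9). Here $1-1/M-\rho_*=1-\cos(\pi/n)$, so the order in Theorem 2(a) is attained.

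In general, (8) differs from $\varrho_+$ because it counts only the turn of the inverse Nyquist plot on which the unwrapped phase is near $\pi/n$. The following examples show how large the difference can be.

**Example 1.** Let $h=e^{-Ts}/(s+1)$ and $\mu=2$, so that $a=\frac12\sqrt{1+\omega^2}$ and $\psi=T\omega+\arctan\omega$. Within distance $\pi/T$ of $\omega_c=\sqrt3$, the phase takes every value modulo $2\pi$. Also $|a'|\le1/2$. On the other hand, the constraint in (8) forces $\omega\le\pi/T$. For every $n\ge3$ it follows that
$$\varrho_+\le\frac{\pi}{2T},\qquad \rho_*\ge1-\frac12\sqrt{1+\pi^2/T^2}.$$
For $T=10$ this gives $\varrho_+<0.16$ and $\rho_*>0.47$. As $T\to\infty$, the ratio $\rho_*/\varrho_+$ is unbounded.

**Example 2.** The same occurs without delay. Let $h=(s+1)^{-m}$ and $\mu=2$. Then $a=\frac12\sec^m(\psi/m)$ and $d\log a/d\psi=\tan(\psi/m)$. As $m\to\infty$, the crossover phase $\psi_c=m\arccos 2^{-1/m}$ tends to infinity, while $\psi_c/m\to0$. Thus $a\to1$ uniformly on $|\psi-\psi_c|\le\pi$, and $a\to1/2$ uniformly on $0\le\psi\le\pi$. Uniformly in $n$, we obtain $\varrho_+\to0$ and $\rho_*\to1/2$.

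### 4.3 Agents with a single gain peak

A stable agent can give an unstable ring only if $M\ge1$. We now show that, just above this threshold, a generic condition on the gain peak is enough for an exact formula.

**Theorem 4.** *Let $h$ be stable. Suppose that $|h(j\omega)|$ attains its maximum over $\omega\ge0$ only at $\omega_0\ge0$, and has a nonzero second derivative there. Then there are an interval $J=[\omega_0-\eta,\omega_0+\eta]$ and a number $M_1>1$, both depending only on $h$, with the following property. For $1<M<M_1$, the equation $a=1$ has exactly two solutions $\omega_-<\omega_+$ in $J$, and for every $n\ge3$,*
$$\rho_*=\rho_h=\max_{k:\ \psi(\omega_-)<\theta_k<\psi(\omega_+)}\ \ \min_{\omega\in J}|\phi(j\omega)-e^{j\theta_k}|. \tag{10}$$
*An empty maximum is read as zero.*

*Proof. Step 1: choice of $J$ and $M_1$.* The functions $\hat a:=Ma$ and $\psi$ do not depend on $\mu$. The function $\log|\phi|$ attains its minimum over $\overline{\mathbb C}_+$ at $j\omega_0$. Hopf's boundary lemma and the Cauchy–Riemann equations give $\psi'(\omega_0)>0$.

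Let $G:=\{s\in\mathbb C_+:|s-j\omega_0|<\eta\}$. Choose $\eta$ so small that $h\neq0$ on $\overline G$, that $\eta\le\omega_0/3$ if $\omega_0>0$, and that $\psi$ varies by at most $\pi/2$ on $J$. Shrinking $\eta$ further, we obtain constants $m,c>0$ such that, on $J$,
$$\psi'>0,\qquad(\hat a^2)''\ge m,\qquad \frac{|\hat a'|}{\hat a\,\psi'}\le c\,|\omega-\omega_0|. \tag{11}$$

Let $E$ consist of the semicircular part of $\partial G$ and the points $j\omega$ with $\omega\notin J\cup(-J)$. By uniqueness of the peak and the maximum principle, $|h|\le\xi\|h\|_\infty$ on $E$ for some $\xi<1$. Choose $M_1>1$ such that $1<M<M_1$ implies
$$\xi(2M-1)<1,\qquad 16M(M-1)(8c^2+c/\eta)\le m. \tag{12}$$
With $r_0:=1-1/M$, the first inequality gives $|\phi|>1+r_0$ on $E$. By (11), $a$ decreases strictly to $a(\omega_0)=1-r_0$ and then increases strictly on $J$. This gives the two points $\omega_\pm$.

Let $\varrho$ be the right side of (10). Evaluating at a frequency where $\psi=\theta_k$ shows that $\varrho\le r_0$.

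*Step 2: lower bound.* For $0<r<\varrho$, apply Lemma 2 to $G$, a maximizing index $k$, and the segment $j[\omega_-,\omega_+]$. Condition (i) holds on $jJ$ because $r<\varrho$, and on the semicircle because $|\phi|>1+r$. Condition (ii) holds because $|\phi|>1$ on the rest of $\partial G$. Hence $\rho_*\ge\varrho$.

If $\varrho=r_0$, Theorem 2(a) completes the proof. From now on, let $\varrho<r<r_0$.

*Step 3: choice of crossover frequencies.* The set $\{\omega\in J:|a(\omega)-1|\le r\}$ consists of two intervals $J_-$ and $J_+$, to the left and right of $\omega_0$. Define
$$Y_-:=\max_{J_-}\big(\psi+V_r(a)\big),\qquad Y_+:=\min_{J_+}\big(\psi-V_r(a)\big),$$
attained at $\alpha$ and $\beta$, respectively. If $\omega_0=0$, symmetry allows us to take $\alpha=-\beta$. Both values are bounded and strictly monotone in $r$. Discarding finitely many $r$, we may assume $Y_\pm\notin\{\theta_k\}$.

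We claim that
$$\nu(Y_+)\le\nu(Y_-). \tag{13}$$
Otherwise $Y_-<\theta_k<Y_+$ for some $k$. Since $\omega_\pm\in J_\pm$, this gives $\psi(\omega_-)<\theta_k<\psi(\omega_+)$. As $r>\varrho$, some $\omega\in J$ satisfies $|\phi(j\omega)-e^{j\theta_k}|<r$. By (2), $\omega\in J_-\cup J_+$ and $|\psi(\omega)-\theta_k|<V_r(a(\omega))$. Hence either $Y_+<\theta_k$ or $Y_->\theta_k$, a contradiction.

*Step 4: a bound independent of $n$.* For $|x-1|<r$, write $xe^{jV_r(x)}=1-re^{-j\chi}$ with $0<\chi<\pi$. Then $X_r(x)=\tan(\chi/2)$, and differentiating $V_r$ gives
$$xV_r'(x)=\frac{1-r^2-x^2}{2x\sin V_r(x)}=\frac{\cos\chi-r}{\sin\chi}\le\frac1{X_r(x)}.$$
In particular, $V_r'\to+\infty$ as $x\downarrow1-r$, and $V_r'\to-\infty$ as $x\uparrow1+r$. Since $a'\neq0$ on $J_\pm$, both $\alpha$ and $\beta$ are interior points of their intervals. Stationarity gives $\psi'=V_r'(a)|a'|$ at these points. By (11),
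$$X_r(a(\omega))\le\frac{|a'(\omega)|}{a(\omega)\psi'(\omega)}\le c\,|\omega-\omega_0|\qquad(\omega=\alpha,\beta). \tag{14}$$

*Step 5: the perturbation.* Choose $\tau$ and $\kappa$ in (5) such that
$$X(\alpha)=-X_r(a(\alpha)),\qquad X(\beta)=X_r(a(\beta)).$$
If $\omega_0=0$, this holds with $\kappa=0$ and $\tau>0$. If $\omega_0>0$, the function $\omega X=\tau\omega^2-\kappa$ is negative at $\alpha$ and positive at $\beta$, so the solution has $\tau,\kappa>0$.

By (14), the mean slope of $X$ on $[\alpha,\beta]$ is at most $c$. If $\omega_0>0$, the endpoints of $J$ have ratio at most $2$, and $\omega\ge2\eta$ on $J$. If $\omega_0=0$, the slope is constant. In either case, on $J$,
$$0<X'=\tau+\kappa/\omega^2\le4c,\qquad |X''|\le4c/\eta .$$
The first two derivatives of $X\mapsto X^2/(1+X^2)$ are bounded in modulus by $1$ and $2$. From (6), (11), (12) and $r<r_0$, we get
$$\big(|1+\delta(j\omega)|^2\big)''\le16r(8c^2+c/\eta)<\frac m{M^2}\le(a^2)''\qquad\text{on }J.$$
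Thus $a^2-|1+\delta|^2$ is strictly convex on $J$, with zeros at $\alpha$ and $\beta$. It is positive outside $J\cup(-J)$, where $a>1+r$.

Consequently $|F(j\omega)|\ge1$ exactly on $[\alpha,\beta]$ and its mirror image, with strict inequality in the interior. These two intervals coincide if $\omega_0=0$. By (7), the phase lag of $F$ is $Y_-$ at $\alpha$ and $Y_+$ at $\beta$. By (13) and symmetry, Lemma 3 applies, so $\delta$ is stabilizing. Letting $r\downarrow\varrho$ gives $\rho_h\le\varrho$. ∎

### 4.4 Limits of the exact formulas

Assumption (A2) cannot be weakened to monotonicity of the gain. Consider
$$\mu h(s)=\frac{s+2}{(s+1)(0.01s+1)}.$$
This agent satisfies (A1), has strictly decreasing gain with $M=2$, and has $\psi>0$ for $\omega>0$. Direct computation gives $|\phi(10j)-1|<0.2$ and $0<\psi(10)<0.2$. The minimum in (8) is therefore less than $0.2+\pi/n$. Yet Theorem 2(a) gives $\rho_*\to1/2$, so (8) fails for all large $n$. For this agent, the bound of Theorem 1, which uses all the modes together, is eventually stronger than the single-mode bound behind (8).

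## 5. Conclusion

We have determined the large-network limit of the RIR of a negative feedback ring for every strictly proper agent that is rational up to a delay. For stable agents the error is $O(n^{-2})$, and this order is optimal. We have also obtained the exact RIR for every $n\ge3$ in two cases: stable agents satisfying (A1) and (A2), at any coupling strength, and stable agents with a unique nondegenerate gain peak, near the onset of instability. In the first case the RIR can exceed the small gain bound of [1, 2] by an arbitrarily large factor.

The exact RIR of an arbitrary agent at finite $n$ remains open. Further problems are (i) the coefficient of $n^{-2}$ for agents such as that of Section 4.4, (ii) the growth rate in Theorem 2(c), and (iii) nonlinear rings whose equilibrium moves with the perturbation.
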